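# On the oversampling needed for fast and stable least square B-spline fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The progressive and iterative approximation method with memory (MLSPIA) has the best convergence rate $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the collocation matrix. We determine the size of $\kappa$ for the standard knots of *The NURBS Book*. Take degree $p\ge2$, $N$ knot spans and $m\ge N+p$ equally spaced parameters, and put $\delta=m/N-1$. We prove that $\log\kappa=p\log p/\delta+O(p+p/\delta)$ with an absolute constant. For fixed $p$ and $\delta\to0$ we find the exact limit of $\delta\log\kappa$, also for slowly varying parameters. For equally spaced parameters we further prove that the largest variance $V$ of the fit under unit noise satisfies
$$\log(1+V)\asymp\frac{p^2+pN\log p}{m-N},$$
with absolute constants. This is a spline version, in least square form, of the Coppersmith–Rivlin theorem for polynomials. Finally, for the same parameters, shifted knots give $\kappa\le C^p$ for every number of control points up to $m$.

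## 1. Introduction

Fitting a B-spline curve with $n$ control points to $m$ data points is a basic operation of geometric design. Progressive and iterative approximation does it by moving the control points repeatedly. The LSPIA method [1] needs about $\kappa^2/2$ steps to reduce the error by the factor $e$, where $\kappa$ is the condition number of the collocation matrix. The MLSPIA method of Huang and Wang [2] needs about $\kappa/2$ steps.

These results do not say how the cost depends on $m$, $n$ and the degree $p$, and Table 1 of [2] shows that the dependence is severe. The iteration counts there change little while $n\le m/4$, but at $n=2m/3$ they are up to a hundred times larger. The knots are those of [3, (9.69)], which are recommended because every span then contains a parameter and the normal matrix is expected to be well conditioned.

In this paper we ask how much data is needed for such a fit to be fast and stable. Put
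$$k=p+1,\qquad N=n-p,\qquad d=\frac mN,\qquad \delta=d-1=\frac{m-n+p}{n-p}.$$
Throughout, $p\ge2$ and $k\le n\le m$. Our contributions are the following.

* For equally spaced parameters and the standard knots, $\log\kappa=p\log p/\delta+O(p+p/\delta)$ uniformly in $p,n,m$ (Theorem 1). So for small $\delta$ the MLSPIA method is exponentially slow, whatever its weights are.
* For fixed $p$, the standard knots and slowly varying parameters, $\delta\log\kappa$ tends to an explicit constant as $\delta\to0$ (Theorem 5).
* For equally spaced parameters and the standard knots, we find the order of $\log(1+V)$ for all $p,n,m$, where $V$ is the noise amplification of the fit (Theorem 7). In particular $V$ stays bounded exactly when $m-N\gtrsim p^2+pN\log p$. This concerns the fit itself, so it holds for every solver.
* For equally spaced parameters, shifted knots remove the dependence on $\delta$ (Theorem 10).

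Section 2 reviews related work and fixes the notation. Sections 3 and 4 treat the convergence rate, and Section 5 the stability. Section 6 contains the shifted knots and the case of surfaces, and Section 7 gives examples.

## 2. Related work

Let $t_1<\dots<t_m$ be the parameters, and let $t(\cdot)$ be the piecewise linear function with $t(i)=t_i$. The *standard knots* [3, (9.69)] are the simple knots $t(jd)$, $1\le j<N$, together with $k$-fold knots at $t_1$ and $t_m$. Let $B_1,\dots,B_n$ be the B-splines of degree $p$, and let $S$ be their span. The collocation matrix $B=(B_j(t_i))$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, and $\kappa=\sigma_1/\sigma_n$. Its rows sum to one, so
$$1\le\sigma_1^2\le\text{the largest column sum of }B.\tag{1}$$

For data $Q$, the MLSPIA method [2] is
$$P^{r+1}=P^r+(1-\omega)(P^r-P^{r-1})+\upsilon B^T\big[\gamma(Q-BP^r)+(\omega-\gamma)(Q-BP^{r-1})\big].$$
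For $\gamma=\omega$ it is Polyak's method [4]. Other geometric iterations are surveyed in [5]. Weights with the rate $(\kappa-1)/(\kappa+1)$ are given in [2], and no weights do better. Indeed, the monic characteristic quadratic belonging to $\sigma_i$ has the value $\omega\upsilon\sigma_i^2$ at $1$. If all roots have modulus at most $\rho<1$, then $\kappa^2\le(1+\rho)^2/(1-\rho)^2$.

It has been observed in practice that the standard knots behave badly when $n$ is close to $m$, and other rules have been proposed [6, 7]. We know of no earlier determination of the growth. Collocation matrices in other settings are estimated in [8, 9]. On the whole line, cardinal splines are stably sampled whenever the largest gap is less than the knot spacing [10]. The growth found here comes from the ends of the interval.

For polynomials, Coppersmith and Rivlin [11] proved that a bound at $m$ equally spaced points allows growth $\exp(\Theta(p^2/m))$ between them, and no more. This was refined and applied in [12, 13, 14]. The case $N=1$ of Theorem 7 is a least square form of that result.

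Let $M$ be the cardinal B-spline of degree $p$ with support $[0,k]$. We use three known facts.

**(F1)** [15, 16] Every square submatrix of a B-spline collocation matrix is totally positive. It is nonsingular exactly when its diagonal is positive. By Hall's theorem, the evaluations at $y_0<\dots<y_r$ are therefore independent on a spline space with simple knots exactly when
$$b-a+1\le k+\#\{\text{knots in }(y_a,y_b)\}\quad\text{for all }a<b.$$

**(F2)** [17] For any knots, $\int\big(\sum c_jB_j\big)^2\ge k^{-3}4^{-k}\sum c_j^2\,|\operatorname{supp}B_j|$.

**(F3)** [18] The $k$th forward difference of $(x-\tau)_+^p$ at $x=i$ is $p!\,M(\tau-i)$. The eigenvalues of every finite matrix $(M(k/2+j-i))_{i,j=1}^J$ are at least $(2/\pi)^k$.

Except in Section 4, $c$ and $C$ denote positive absolute constants, and the parameters are equally spaced. We then scale them so that $t_i=i$. The standard interior knots become $d,2d,\dots,(N-1)d$.

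## 3. The convergence rate of the MLSPIA method

**Theorem 1.** *For equally spaced parameters and the standard knots, and for all $p\ge2$ and $p+1\le n\le m$,*
$$\Big|\log\kappa-\frac{p\log p}{\delta}\Big|\le Cp\Big(1+\frac1\delta\Big).$$

To prove Theorem 1, we study the determinant
$$G(x;\tau)=\det\big((\tau_j-x_i)_+^p\big)_{i,j=1}^J$$
for increasing vectors $x$ and $\tau$. It is nonnegative, and it is positive exactly when $x_j<\tau_j<x_{j+k}$ for all indices that occur [15]. We write $\wedge,\vee$ for the componentwise minimum and maximum, and $W(x)=\prod_{i<j}(x_j-x_i)$.

**Lemma 2.**

1. $G(x;\tau)G(x';\tau')\le G(x\wedge x';\tau\wedge\tau')\,G(x\vee x';\tau\vee\tau')$.
2. *$G$ is log-concave. For each $r$, it is at most the product of the determinants formed from the first $r$ and the last $J-r$ pairs $(x_j,\tau_j)$.*
3. *If $x_j<\tau_j$ for all $j$ and $s\ge0$, then*
$$G(x;\tau+s)\le G(x;\tau)\prod_j\Big(1+\frac s{\tau_j-x_j}\Big)^p.$$
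4. *If $x_j=j$ and $\tau_j=j+\alpha_j$ with $0<\alpha_1\le\dots\le\alpha_J\le k/2$, then $\prod(\alpha_j/e)^p\le G\le\prod\alpha_j^p$.*
5. *Let $J\le k$. If all $\tau_j\to T>x_J$, then $G/W(\tau)$ tends to $W(x)\prod(T-x_i)^{k-J}$, up to a positive factor depending only on $p,J$. If all $x_i\to a<\tau_1$, then $G/W(x)$ likewise tends to $W(\tau)\prod(\tau_j-a)^{k-J}$. Moreover $G(x;\tau)/W(x)$ is nonincreasing in $x$.*

*Proof.* The kernel $(\tau-x)_+^p/p!$ is the composition of $k$ copies of the kernel $1_{x<\tau}$, whose determinants are indicators of interlacing. By the composition formula, $G/(p!)^J$ is therefore the volume of the set of arrays $(y_j^l)$, $1\le j\le J$, $1\le l\le p$, with
$$y_j^l\le y_j^{l+1}\le y_{j+1}^l\quad(0\le l\le p),\qquad y_j^0=x_j,\quad y_j^k=\tau_j.\tag{2}$$
Here $y_{J+1}^l=\infty$. This link between splines and Gelfand–Tsetlin polytopes is known; see [19].

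The inequalities (2) are preserved by $\wedge$ and $\vee$. So 1) follows from the four functions theorem [20]: if nonnegative functions satisfy $f_1(y)f_2(y')\le f_3(y\wedge y')f_4(y\vee y')$, then $\int f_1\int f_2\le\int f_3\int f_4$. Part 2) follows from the Brunn–Minkowski inequality, and from dropping the constraints between $j=r$ and $j=r+1$.

For 3), write an array for $\tau+s$ as $y_j^l=x_j+(\tau_j+s-x_j)U_j^l$ with $0\le U_j^l\le1$, and replace $y_j^l$ by $y_j^l-sU_j^l$. We claim that the result is an array for $\tau$. Only the second inequality in (2) needs a check. Put $U=U_j^{l+1}$ and $U'=U_{j+1}^l$. If $U\ge U'$, its left side decreases at least as much as its right side. If $U<U'$, then
$$x_j+(\tau_j-x_j)U\le(1-U')x_j+U'\tau_j\le(1-U')x_{j+1}+U'\tau_{j+1}.$$
The Jacobian of this map gives 3).

The upper bound in 4) follows from 2). For the lower bound, note that all arrays $y_j^l=j+\alpha_jU_j^l$ with $|U_j^l-l/k|<1/(2k)$ satisfy (2), and that $p!/k^p\ge e^{-p}$.

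The limits in 5) are Wronskians of powers. For the last claim let $x\le x'$, apply 1) to $(x';\tau)$ and $(x;\tau')$, and let all $\tau'_j$ tend to one large $T$. ∎

Consider splines with simple knots $\tau_1<\dots<\tau_J$ and unisolvent nodes $y_1<\dots<y_{J+k}$. Append $k$ *auxiliary knots* $T_l$ to the right of all nodes. The functions $(T_l-x)^p$ span the polynomials. By Cramer's rule the Lagrange splines satisfy
$$|\ell_i(x)|=\frac{G(\{x\}\cup y\setminus\{y_i\};\tau,T)}{G(y;\tau,T)},\tag{3}$$
whatever the auxiliary knots are. If $x\le y_1$, the nodes in the numerator are componentwise at most $y$. Also the first node enters (2) only as a lower bound. With Lemma 2(1) this gives:

**(M)** For $x\le y_1$, the weight $|\ell_i(x)|$ does not increase when $x$ moves towards $y_1$, or when the knots move to the right and the nodes stay unisolvent.

**Lemma 3.** *Let the nodes $1,\dots,J+k$ be unisolvent, and let $\tau_j\ge j+\alpha_j$, where $0<\alpha_1\le\dots\le\alpha_J\le(p-1)/2$. Then for $0\le x\le1$,*
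$$\sum_i|\ell_i(x)|\le\pi^k(J+1)\prod_{j=1}^J(1+1/\alpha_j)^p.$$

*Proof.* By (M) we may take $x=0$ and $\tau_j=j+\alpha_j$. Put $w_0=-1$ and $w_i=\ell_i(0)$, so that $\sum w_is(i)=0$ for every spline $s$. By (3) and Lemma 2(3), with the auxiliary knots tending to infinity,
$$|w_{J+k}|\le\prod(1+1/\alpha_j)^p.$$

By Lemma 2(1), $|w_i/w_{J+k}|$ is nondecreasing in $\tau$. So it suffices to bound this ratio for $\tau_j=j+(p-1)/2$. The relation annihilates polynomials, so it has the form $\sum_{l=0}^Jc_l\Delta^ks(l)=0$ with $c_J=w_{J+k}$. By (F3),
$$\sum_{l=0}^Jc_lM(k/2+j-1-l)=0\qquad(1\le j\le J),$$
and solving for $c_0,\dots,c_{J-1}$ gives $|c_l|\le(\pi/2)^k|c_J|$. Finally $\sum|w_i|\le2^k\sum|c_l|$. ∎

Continue each $s\in S$ to the left of $1$ by its first polynomial piece, and define
$$V(x)=\sup_{0\ne s\in S}\frac{s(x)^2}{\sum_{i=1}^ms(i)^2},\qquad V=\max_{1\le x\le m}V(x).$$
Since $|\sum c_jB_j|\le\max|c_j|$, (1) gives the first inequality below. Chebyshev's inequality on $[1,d]$ gives the second:
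$$V\le\kappa^2,\qquad V(0)\le(2+4/\delta)^{2p}\,V.\tag{4}$$

**Lemma 4.** *Suppose that $(\tau_j-x)_+^p\in S$ for $1\le j\le J$, and that $G(I_0;\tau)>0$ for $I_0=(1,\dots,J)$. Put $R=G(I_0;\tau+1)/G(I_0;\tau)$, with $R=1$ if $J=0$. Then for every $J$-subset $I$ of $\{1,\dots,m\}$,*
$$G(I-1;\tau)\ge R\,G(I;\tau),\qquad 1+V(0)\ge R^2,\qquad V(1)\ge1-R^{-2}.\tag{5}$$
*Each of the following bounds holds for some such $\tau$:*

* (a) $\log R\ge p\log p/\delta-Cp(1+1/\delta)$;
* (b) $\log R\ge p\lfloor1/(8\delta)\rfloor$;
* (c) $\log R\ge cp(\log p+p/N)/d$, *with $J\le k$ and $\tau_1=d$.*

*Proof.* We have $G(I-1;\tau)=G(I;\tau+1)$ and $I\ge I_0$. So the first inequality in (5) is Lemma 2(1).

For a finite set $X$, let $\Gamma(X)$ be the Gram determinant of our $J$ functions on $X$. By Cauchy–Binet, $\Gamma(X)=\sum_{I\subset X}G(I;\tau)^2$. Hence
$$\Gamma(\{0,\dots,m\})\ge R^2\,\Gamma(\{1,\dots,m\}),\qquad \Gamma(\{1,\dots,m\})\ge R^2\,\Gamma(\{2,\dots,m\}).$$
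Adding the point $0$ multiplies $\Gamma(\{1,\dots,m\})$ by at most $1+V(0)$. Deleting the point $1$ multiplies it by at least $1-V(1)$. This proves (5).

(a) Put $L=\lfloor k/(2d)\rfloor$. If $L=0$, then $\log p\le\log2+\delta$, and $J=0$ will do. Otherwise let $\tau_j=jd$, $q=\lceil1/\delta\rceil$ and $a=q\delta\in[1,d)$, and write $g_J(s)=\log G(I_0;\tau+s)$.

Deleting the first $q$ nodes and knots has the same effect as shifting the knots by $a$. So Lemma 2(2) gives $g_{J+q}(0)\le g_q(0)+g_J(a)$. By concavity,
$$g_J(1)-g_J(0)\ge\frac{g_{J+q}(0)-g_J(0)-g_q(0)}a.$$
Average this over $J=0,q,\dots,(L-1)q$. By Lemma 2(4), all the terms are finite, and
$$g_{Lq}(0)\ge pLq(\log(La)-2),\qquad g_q(0)\le pq\log a.$$
So one of these $J$ gives $\log R\ge(p/\delta)(\log L-2)$. Since $\log L\ge\log p-\log4-\delta$, (a) follows.

(b) Take $\tau_j=jd$ and $J=\lfloor1/(8\delta)\rfloor$. Lemma 2(4) gives $R\ge(9/e)^{pJ}\ge e^{pJ}$.

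(c) Take $J=\lfloor k/2\rfloor$. Let $\tau_j=jd$ for $j\le N$, and choose distinct $\tau_j\in(m,m+1)$ for $j>N$. By Lemma 2(1), the ratio $R$ does not increase when all nodes are moved down towards $1$. By Lemma 2(5), $\log R\ge(k-J)\sum1/\tau_j$. Now use $\tau_j\le\min(jd,2m)$. ∎

**Proof of Theorem 1.** The lower bound follows from (4), (5) and Lemma 4(a).

For the upper bound we cover $[1,m]$ by windows on which the data determine the spline by interpolation. Put $\varepsilon=\delta/d$, so that $m\varepsilon=m-N$. For $1\le r\le m-N-p+1$ let
$$a=\lfloor r/\varepsilon\rfloor\quad(\text{but }a=1\text{ if }r=1),\qquad b=\lceil(r+p-1)/\varepsilon\rceil.$$
These windows $[a,b]$ cover $[1,m]$, because $p\ge2$.

The first multiple of $d$ above $a$ is $(a-r+1)d$, at distance at least $\min(1,\delta)$. The last one below $b$ is $(b-r-p)d$, at distance more than $1$. So $(a,b)$ contains $J=b-a-p\le p/\delta+2$ knots $\xi_1<\dots<\xi_J$, and
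$$\xi_j-(a+j-1)\ge\alpha_j^*,\qquad(b-j+1)-\xi_{J+1-j}\ge\alpha_j^*,\qquad\alpha_j^*=\min(1,\delta)+(j-1)\delta.$$
In particular the $J+k$ nodes $a,\dots,b$ are unisolvent.

Let $x$ lie between the $\nu$th and the $(\nu+1)$st of these nodes, and let $i$ be a node to the right of $x$. The two determinants in (3) have the same first $\nu$ nodes and the same knots. Translate the first $\nu$ nodes and the first $\nu$ knots far to the left. By Lemma 2(1) the quotient does not decrease. Both matrices become block triangular, and the first block cancels. Thus $|\ell_i(x)|$ is at most the extrapolation weight for the remaining nodes and knots.

If $\nu\le J$, Lemma 3 applies with $\alpha_j=\min(\alpha_j^*,(p-1)/2)$. If $\nu>J$, only auxiliary knots remain. By Lemma 2(5) we may then pass to polynomial extrapolation weights, whose absolute values sum to at most $2^k$. The nodes to the left of $x$ are treated by reflection. Since $(1+2/(p-1))^p\le e^4$, the Lebesgue constant of each window is at most
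$$2\pi^k(J+1)e^{4J}\prod_{j=1}^J(1+1/\alpha_j^*)^p.$$
Moreover
$$\sum_{j=2}^J\log(1+1/\alpha_j^*)\le\frac1\delta\int_0^{p+\delta}\log(1+1/\alpha)\,d\alpha\le\frac{1+\log(1+p)+\delta}\delta.$$
So the largest of these Lebesgue constants, $\Lambda$, satisfies
$$V\le\Lambda^2,\qquad\log\Lambda\le p\log p/\delta+Cp(1+1/\delta).\tag{6}$$

A window has at most $p+p/\delta+3$ nodes. Hence
$$\int_1^ms^2\le2(p+p/\delta+3)\Lambda^2\sum_is(i)^2.$$
Every B-spline has a support of length at least $\delta$, and $\sigma_1^2\le kd+1$ by (1). Now (F2) gives $\log\kappa\le\log\Lambda+Cp(1+1/\delta)$. ∎

## 4. The exact exponent for a fixed degree

In this section constants may depend on $p$. Consider the generalized Euler–Frobenius polynomials
$$\Pi_\alpha(z)=\sum_{l=0}^pM(l+\alpha)z^l,\qquad0<\alpha\le1.$$
Their zeros are simple and negative, and move monotonically with $\alpha$ [21, 22]. Write them, in order of increasing modulus, as $-e^{-u(\alpha)},-e^{-u(\alpha+1)},\dots$.

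This defines a continuous, strictly decreasing function $u$ on $(0,p)$. It satisfies $u(p-\alpha)=-u(\alpha)$, and $u(\alpha)=p\log(1/\alpha)+O(1)$ near $0$. By Jensen's formula,
$$E_p:=\int_0^{p/2}u(\alpha)\,d\alpha=p+\log p!+\frac1{2\pi}\int_0^1\!\!\int_0^{2\pi}\log|\Pi_\alpha(e^{i\varphi})|\,d\varphi\,d\alpha.$$

**Theorem 5.** *Fix $p\ge2$, use the standard knots, and put $h_i=t_{i+1}-t_i$. Along any sequence of fitting problems with $n\le m$, $\delta\to0$ and $\max_i|h_{i+1}/h_i-1|=o(\delta)$,*
$$\delta\log\kappa\longrightarrow E_p.$$

The condition on $h_i$ holds for equally spaced parameters. It also holds for $t_i=f(i/m)$ with fixed $f\in C^2[0,1]$ and $f'>0$, provided that $m-n\to\infty$.

The next lemma is a standard use of total positivity, which goes back to de Boor [23].

**Lemma 6.** *Let $A$ be nonsingular and totally positive, and suppose that $y_j=(-1)^j(Az)_j>0$ for all $j$. Then $|(A^{-1})_{lj}|\le|z_l|/y_j$. The same bound holds for the inverse of every leading principal submatrix.*

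*Proof.* The matrix $H=((-1)^{l+j}(A^{-1})_{lj})$ is nonnegative, and $(-1)^lz_l=(Hy)_l$. Deleting the last row and column of $A$, of index $r$, replaces $H_{lj}$ by $H_{lj}-H_{lr}H_{rj}/H_{rr}\in[0,H_{lj}]$. ∎

**Proof of Theorem 5.** Put $\varepsilon=\delta/d$, and note that $n\varepsilon\ge p$. B-splines depend Lipschitz continuously on separated knots. Hence
$$B_j(t_i)=M(j-i/d)+o(\delta)\qquad(3k\le i\le m-3k),\tag{7}$$
and $B_j(t_i)=0$ unless $0<j-i/d<k$. Define
$$Z(\alpha,v)=\sum_{l\in\mathbb Z}(-1)^le^{-vl}M(l+\alpha).$$
Set $u=+\infty$ on $(-\infty,0]$ and $u=-\infty$ on $[p,\infty)$. The zeros above are simple, and $Z(\alpha+1,v)=-e^vZ(\alpha,v)$. Therefore
$$Z(\alpha,v)>0\qquad\text{if }0<\alpha<k\text{ and }u(\alpha)<v<u(\alpha-1).\tag{8}$$
The function $Z(\cdot,0)$ is an Euler spline, with simple zeros at $k/2\pm1/2$ [18]. Since $1\le\sigma_1\le C$, it suffices to estimate $\sigma_n$. Fix $\beta>0$.

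*Upper bound for $\kappa$.* Let $i(j)$ be the median of
$$j,\qquad\lfloor d(j-k/2)+1/2\rfloor,\qquad j+m-n.$$
It increases strictly with $j$. Let $A$ consist of the rows $i(1),\dots,i(n)$ of $B$, and put $\alpha_j=j-i(j)/d$. There are three zones:

* on the left, $\alpha_j=j\varepsilon$, as long as this is at most $k/2$;
* on the right, $\alpha_j=p-(n-j)\varepsilon$, as long as this is at least $k/2$;
* in between, $|\alpha_j-k/2|\le(1-\varepsilon)/2$.

By (F1), $A$ is nonsingular and totally positive.

Take $K$ large and then $\alpha_0$ small. Choose a continuous $v$ on $(0,p]$ with $u(\alpha)<v(\alpha)<u(\alpha-1)$ and with these further properties:

* $v=p\log(1/\alpha)+K$ on $(0,2\alpha_0]$, and $v=-K$ on $[p-2\alpha_0,p]$;
* $v=0$ near $k/2$, with $v\ge0$ to the left and $v\le0$ to the right;
* the integral of $|v|$ on either side of $k/2$ is at most $E_p+\beta$.

This is possible by staying close to $\max(u(\alpha),0)$ on the left and to $\min(u(\alpha-1),0)$ on the right. Put $v_j=v(\alpha_j)$ in the end zones and $v_j=0$ in the middle zone, and let $z_j=(-1)^j\exp(-\sum_{l<j}v_l)$. We claim that, for small $\delta$,
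$$(-1)^j(Az)_j\ge c\varepsilon\,(A|z|)_j\qquad(1\le j\le n).\tag{9}$$

In the middle zone, (7) gives $(Az)_j/z_j=Z(\alpha_j,0)+o(\delta)\ge c\varepsilon$. In the end zones with $\alpha_0\le\alpha_j\le p-\alpha_0$, (7) and (8) give $(Az)_j/z_j=Z(\alpha_j,v_j)+o(1)\ge c$. In both cases $(A|z|)_j\le C|z_j|$.

In the left zone with $\alpha_j<\alpha_0$, the row vanishes to the left of the diagonal, and $A_{jj}\ge c\alpha_j^p$. The other terms total at most $e^{-K}\alpha_j^p|z_j|$. In the right zone with $\alpha_j>p-\alpha_0$, we have $A_{jj}\ge c$. The terms on its left total at most $e^{-K}|z_j|$, and the only term on its right is at most $C\alpha_0^pe^K|z_j|$. In these last two cases $c$ and $C$ depend only on $p$, so the diagonal term dominates. This proves (9).

The matrix $A$ is banded. So (9) persists, with a smaller constant, for the vector $z_l\exp(-c'\varepsilon|l-j_0|)$, where $c'$ is small and $j_0$ is arbitrary. Lemma 6 now gives
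$$|(A^{-1})_{lj_0}|\le\frac C\varepsilon\,\frac{\max|z_j|}{\min|z_j|}\,e^{-c'\varepsilon|l-j_0|}.$$
Summing over rows and over columns, we obtain
$$1/\sigma_n\le\|A^{-1}\|_2\le\exp\big((E_p+\beta+o(1))/\varepsilon\big).$$

*Lower bound for $\kappa$.* Put $j_0=3k$, $J=\lfloor p/(2\varepsilon)\rfloor$ and $J'=\lfloor(p-1/2)/\varepsilon\rfloor$. Now let $A$ consist of the rows $j_0,\dots,J'-1$ and the columns $j_0+1,\dots,J'$ of $B$. Its diagonal is positive. Choose a continuous $v$ on $[0,p-1/2]$ with
$$u(\alpha+1)<v(\alpha)<u(\alpha),\qquad\int_0^{p/2}v\ge E_p-\beta,$$
and put $z_j=(-1)^j\exp(-\sum_{l<j}v(l\varepsilon))$.

The only nonzero entry of these rows outside $A$ is $B_{j_0}(t_{j_0})=o(1)$. So row $i$ of $Az$ equals $z_{i+1}\big(Z(1+i\varepsilon,v(i\varepsilon))+o(1)\big)$. By (8) the last factor is at least $c$, and Lemma 6 applies.

Take a nonzero spline $s=\sum_{j\le J}c_jB_j$ that vanishes at $t_1,\dots,t_{J-1}$. The coefficients $c_{j_0+1},\dots,c_J$ solve a system whose matrix is a leading principal submatrix of $A$. Its right side is zero except for the first entry, $-c_{j_0}B_{j_0}(t_{j_0})$. Hence
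$$|c_l|\le|c_{j_0}|\exp\big(-(E_p-\beta-o(1))/\varepsilon\big)\qquad(J-k\le l\le J).$$
Only $O(1)$ of the values $s(t_i)$ are nonzero, and they involve only these coefficients. Thus $\sigma_n\le\exp(-(E_p-\beta-o(1))/\varepsilon)$. Since $\varepsilon/\delta\to1$ and $\beta$ is arbitrary, the theorem follows. ∎

## 5. The stability of the least square fit

Suppose that the data carry independent errors of variance one. Then $V(x)$ is the variance of the least square spline at $x$. It is also the least value of $\sum w_i^2$ over all formulas $s(x)=\sum w_is(i)$ that are exact on $S$. Put
$$\Phi=\frac{p^2+pN\log p}{m-N}.$$

**Theorem 7.** *For equally spaced parameters and the standard knots, and for all $p\ge2$ and $p+1\le n\le m$,*
$$c\,\Phi\le\log(1+V)\le C\,\Phi.$$

When $\Phi$ is much smaller than $p$, the error term in Theorem 1 is too large, and we need two more lemmas. Let $S(\tau)$ be the space of splines with knots $0<\tau_1<\tau_2<\cdots$. A finite knot sequence is continued beyond the last node.

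**Lemma 8.** *Let $s(0)=\sum_{i=1}^Lw_is(i)$ on $S(\tau)$. If $\tau'\ge\tau$ and $0\le x\le1$, then there is a formula $s(x)=\sum_{i=1}^L w_i's(i)$ on $S(\tau')$ with $|w_i'|\le|w_i|$.*

*Proof.* The exact formulas with the same weak signs as $w$ form a polyhedron in an orthant. So $w$ dominates in modulus a convex combination of vertices, with no cancellation among them. It therefore suffices to treat a vertex.

Let the support of a vertex be $y_1<\dots<y_r$, and put $y_0=0$. The evaluations at $y_0,\dots,y_r$ form a minimal dependent set. By (F1), $r=J+k$, where $J$ is the number of knots in $(0,y_r)$. Any $r$ of these points are unisolvent, so $y_j<\tau_j<y_{j+p}$.

Put $\tau_j''=\min(\tau_j',y_{j+p})$ for $j\le J$. The nodes $y_1,\dots,y_r$ are unisolvent for these knots. By (M), their Lagrange weights at $x$ are dominated by $|w|$.

If $\tau_j''=\tau_j'$ for all $j\le J$, these weights are exact on $S(\tau')$. Otherwise let $j$ be the first index with $\tau_j'>y_{j+p}$. The numerator of (3) then vanishes for $i>j+p$. So the formula uses only points of $[0,y_{j+p}]$, where the two spline spaces coincide. ∎

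**Lemma 9.** *There is an absolute $c_0>0$ with the following property. Let $\tau_j\ge jD>0$ for all $j$, and let $L$ be a positive integer with*
$$\psi:=\frac{p\log p}D+\frac{p^2}L\le c_0p.$$
*Then for $0\le x\le1$ there is a formula $s(x)=\sum_{i=1}^Lw_is(i)$ on $S(\tau)$ with $1+\sum w_i^2\le e^{C\psi}$.*

*Proof.* First let $\psi\ge c_0/4$. By decreasing $D$ or $L$, which multiplies $\psi$ by at most four, we may assume that $D\le L\le pD$. Then $L\le Cp^3$. If $c_0$ is small, then also $D\ge4$ and $L\ge16p$.

Let $D_0$, $L_0$ and $g$ be the largest powers of two not exceeding $D/2$, $L/2$ and $L_0/(4p)$, respectively. Then $N_0=L_0/D_0$ is an integer with $1\le N_0\le2L/D\le2p$, and $g$ divides $D_0$. Let $\Gamma_l$ be the Gram determinant on $\{1,\dots,l\}$ of the functions
$$(x/L)^r\quad(0\le r\le p),\qquad(x-jD_0)_+^p\quad(0<jD_0<l).$$

The points $g,2g,\dots,L_0$ number at least $4p\ge N_0+p$. After scaling they form a problem of Section 3, so they give a nonzero maximal minor. Since $i(i-1)\cdots(i-r+1)$ is divisible by $r!$, this minor is an integer multiple of $\prod_{r\le p}r!\,(g/L)^r$. As $g/L\ge1/(32p)$, this and Hadamard's inequality give
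$$\Gamma_{L_0}\ge e^{-Cp^2},\qquad\Gamma_{2L_0}\le L^{k+2N_0(2p+1)}.$$
Hence $\log(\Gamma_{2L_0}/\Gamma_{L_0})\le CL\psi$.

We now read the successive quotients as prediction errors, as in Szegő's theory. If $D_0$ divides $l$, the new function is a unit vector, and $\Gamma_{l+1}=\Gamma_l$. Otherwise $\Gamma_{l+1}/\Gamma_l=1+\sum w_i^2$ for the best formula expressing $s(l+1)$ through $s(1),\dots,s(l)$.

At least half of the $l\in[L_0,2L_0)$ are of the second kind. For one of them the quotient is at most $e^{C\psi}$. Its $j$th knot, counted backwards from $l+1$, lies at distance at most $jD_0\le\tau_j$. Reflect, and apply Lemma 8.

Now let $\psi<c_0/4$. Choose an integer $q$ with $c_0/4\le q\psi\le c_0/2$. Apply the first case to each residue class of the nodes modulo $q$, with $D/q$ and $\lfloor L/q\rfloor$ in place of $D$ and $L$. This gives $q$ formulas with disjoint supports and bounded norms. Their average has $\sum w_i^2\le C/q\le C\psi$. ∎

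**Proof of Theorem 7.** *Upper bound.* We will choose small absolute constants, first $\theta$ and then $\theta_1$. If $\Phi\ge\theta_1p$, the bound follows from (6). So let $\Phi<\theta_1p$, which makes $\delta$ large.

Take $s\in S$ with $\sum s(i)^2=1$, and let $\mu=|s(x)|$ be its maximum on $[1,m]$. Suppose that $x$ lies in the left half; the other case is the mirror image. At least $m/3$ nodes lie to the right of $x$.

If there is a knot $\tau\in(x,x+\theta d)$, remove it by subtracting a multiple $a(\tau-\cdot)_+^p$ from $s$. All spans have length at least $\delta$, so Chebyshev's bound for leading coefficients gives $|a|\le(4/\delta)^p\mu$. On $[x,m]$ the subtracted function is thus at most $(8\theta)^p\mu$, and it is nonzero at no more than $d$ nodes.

Apply Lemma 9 to the remaining spline on $[x,m]$, with origin $\lfloor x\rfloor$ and $D=\theta d$. Here $\psi\le3\Phi/\theta$ and $d\psi\le4p^2/\theta$. We obtain
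$$\mu\le\|w\|_2+\big(1+\sqrt d\,\|w\|_2\big)(8\theta)^p\mu.$$
If $\theta_1$ is small in terms of $\theta$, then $d\|w\|_2^2\le Cd\psi e^{C\psi}\le Cp^24^p/\theta$. For small $\theta$ the coefficient of $\mu$ on the right is therefore at most $1/2$, for all $p\ge2$. Thus $V\le4(e^{C\Phi}-1)$, which proves the upper bound.

Using (4) in the first case and Lemma 9 in the second, we also have
$$\log(1+V(0))\le C\Phi.\tag{10}$$

*Lower bound.* By (5) and Lemma 4(c), $V\ge V(1)\ge c\min(1,\Phi)$. So it suffices to prove
$$\log(1+V)\ge c\Phi-C.\tag{11}$$
If $\delta\le10$, then $p/N\le10$ and $\Phi\le Cp\log p/\delta$. In this case (11) follows from (4) and (5), using Lemma 4(a) for large $p$ and Lemma 4(b) for bounded $p$.

Let $\delta>10$. We show that the variance is large at $3/2$. Take $\tau$ from Lemma 4(c), so that $\log R\ge c\Phi$, and omit it from the notation. Choose a random $J$-subset $I$ of $\{1,\dots,m\}$ with probability $G(I)^2/\Gamma(\{1,\dots,m\})$.

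We first show that $I$ has few points near the left end. Put $r_L=\#(I\cap[1,L])$. Replacing each $i\le L$ in $I$ by $2i-L$ is an injective map. By Lemma 2(5), it multiplies $G(I)^2$ by at least $2^{r_L(r_L-1)}$. By Lemma 8, each integer added at the left end multiplies $\Gamma$ by at most $1+V(0)$. Hence, by (10),
$$\mathbb E\,2^{r_L(r_L-1)}\le\frac{\Gamma(\{2-L,\dots,m\})}{\Gamma(\{1,\dots,m\})}\le e^{CL\Phi}.$$
It follows that $\mathbb Er_L\le1+C\sqrt{L\Phi}$. Summing over $L=1,2,4,\dots$ gives
$$\mathbb E\sum_{i\in I}\frac1i\le C(1+\sqrt\Phi).\tag{12}$$

Next put $Y=I-1=(y_l)$ and $X=(x_l)$, where $x_l=\min(y_l,d/2+l/J)$. Let $Y'$ and $X'$ arise from $Y$ and $X$ by moving an entry $0$ to $1$ and an entry $1$ to $3/2$. Apply Lemma 2(1) to $(Y;\tau)$ and $(X';\tau')$ with $\tau'\le\tau$, and let all $\tau_j'\to d$. By Lemma 2(5),
$$\frac{G(Y')}{G(Y)}\ge\frac{W(X')}{W(X)}\Big(1-\frac3{2d}\Big)^k\ge\frac12\Big(1-\frac3{2d}\Big)^k\prod_{x_l\ge2}\Big(1-\frac3{2x_l}\Big).$$
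The right side is at least $\exp\big(-C(1+p/d+\sum_{i\in I}1/i)\big)$.

The map $I\mapsto Y'$ is injective, and $Y'\subset\{1,3/2,2,\dots,m\}$. By (5), (12) and Jensen's inequality,
$$1+V(3/2)\ge\mathbb E\,\frac{G(Y')^2}{G(I)^2}\ge R^2\exp\big(-C(1+\sqrt\Phi+p/d)\big).$$
Finally $p/d\le\Phi/\log p$. So this term is absorbed by $\log R$ for large $p$, and it is bounded for bounded $p$. This proves (11). ∎

## 6. Shifted knots, and the MLSPIA method for surfaces

The standard rule leaves too few parameters before the first knots. We correct this by choosing the knots among those of not-a-knot interpolation.

**Theorem 10.** *Let $t_i=i$, $p\ge2$ and $p+1\le n\le m$. For the interior knots*
$$\tau_j=\frac{p+1}2+\Big\lfloor j\,\frac{m-p}{n-p}\Big\rfloor,\qquad1\le j<N,\tag{13}$$
*we have $\kappa\le C^p$ and $V\le C^{2p}$.*

*Proof.* These knots belong to $\{j+k/2:1\le j\le m-k\}$. So every spline is a polynomial plus $\sum_{j=1}^{m-k}a_j(x-j-k/2)_+^p$. Let $y=(s(i))$. Taking $k$th differences and using (F3), we get $p!\,\|a\|_2\le\pi^k\|y\|_2$.

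Enclose each interval $[i,i+1]$ in a window of $k$ consecutive nodes. Polynomial interpolation on this window has Lebesgue constant at most $2^p$. So on that interval
$$|s(x)|\le2^p\max|y_l|+(1+2^p)\,p^p\sum|a_j|,$$
where only the nodes and knots of the window occur. Since $p^p\le e^pp!$, squaring and summing gives $\int s^2\le C^p\|y\|_2^2$.

Put $d'=(m-p)/N\ge1$. All spans have length between $d'/2$ and $d'+k$. By (F2) and (1), $\sigma_n^2\ge C^{-p}d'$ and $\sigma_1^2\le k(d'+k)+1$. This bounds $\kappa$, and $V\le\kappa^2$ as in (4). ∎

For a tensor product surface on a parameter grid, the collocation matrix is the Kronecker product of two curve matrices. Its condition number is $\kappa_1\kappa_2$, and the largest variance is $V_1V_2$. This gives the following.

**Corollary 11.** *Fit a tensor product surface of degrees $p_1,p_2\ge2$ on an equally spaced grid, with no more control points than parameters in each direction. For the standard knots, fixed degrees and $\delta_1,\delta_2\to0$,*
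$$\log\kappa=(1+o(1))\Big(\frac{E_{p_1}}{\delta_1}+\frac{E_{p_2}}{\delta_2}\Big).$$
*For the knots (13), the best convergence rate of the MLSPIA method is at most $1-C^{-(p_1+p_2)}$, for all sizes of the grid and the control net.*

## 7. Examples

**Example 1.** For $p=2$, the equation $\Pi_\alpha(-e^{-u})=0$ gives $\alpha=(1+e^{u/2})/(1+e^u)$ for $u>0$. Integrating over $u$, we find
$$E_2=\frac\pi2+\log2.$$
For $p=3$, numerical quadrature gives $E_3\approx4.21$. Theorems 1 and 5 together show that $E_p=p\log p+O(p)$.

**Example 2.** Take a cubic curve, equally spaced parameters and $n=m$. Then $\delta=3/(m-3)$. With the standard knots and the best weights, the MLSPIA method asymptotically needs $\exp((E_3/3+o(1))m)$ steps per factor $e$, although $B$ is nonsingular and every span contains a parameter. With the knots (13), this number is bounded independently of $m$.

**Example 3.** The counts below are taken from Table 1 of [2], for the second kind of initial control points. We have added the values of $\delta$.

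| | $n=\lfloor m/4\rfloor$ | $n=\lfloor m/2\rfloor$ | $n=\lfloor2m/3\rfloor$ |
|---|---|---|---|
| Curve, $m=501$: $\delta$ | 3.11 | 1.03 | 0.51 |
| Curve: steps | 49 | 74 | 570 |
| Surface, $m=81$ per direction: $\delta$ | 3.76 | 1.19 | 0.59 |
| Surface: steps | 313 | 551 | 32014 |

The sharp rise begins when $\delta$ falls below one. For the surface the factor is roughly the square of that for the curve. These experiments use chord length parameters and moderate $\delta$, so the agreement with our theorems is qualitative only.

## 8. Conclusions

For equally spaced parameters, the standard knots and degree $p\ge2$, we have estimated the condition number and the noise amplification of least square B-spline fitting from both sides, uniformly in $p$, $n$ and $m$. One parameter in every span is not enough: both quantities grow exponentially in $1/\delta$. Bounded noise amplification requires an excess $m-N$ of order $p^2+pN\log p$, and this excess suffices. The shifted knots (13) bound the convergence rate of the MLSPIA method in terms of the degree alone.

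For a fixed degree, the exact exponent extends to slowly varying parameters. Strongly irregular parameters and multiple interior knots are not covered.

## References

[1] Deng C, Lin H. Progressive and iterative approximation for least squares B-spline curve and surface fitting. Comput-Aided Des 2014;47:32–44.

[2] Huang Z-D, Wang H-D. On a progressive and iterative approximation method with memory for least square fitting. arXiv:1908.06417; 2019.

[3] Piegl L, Tiller W. The NURBS book. 2nd ed. Springer; 1997.

[4] Polyak BT. Some methods of speeding up the convergence of iteration methods. USSR Comput Math Math Phys 1964;4(5):1–17.

[5] Lin H, Maekawa T, Deng C. Survey on geometric iterative methods and their applications. Comput-Aided Des 2018;95:40–51.

[6] Piegl L, Tiller W. Surface approximation to scanned data. Vis Comput 2000;16:386–395.

[7] Park H, Lee J-H. B-spline curve fitting based on adaptive curve refinement using dominant points. Comput-Aided Des 2007;39:439–451.

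[8] Novaković V, Singer S, Singer S. Estimates for the spectral condition number of cardinal B-spline collocation matrices. arXiv:1004.4014; 2010.

[9] Li G, Lin H. Collocation and mass matrix in least-squares isogeometric analysis. arXiv:2509.08192; 2025.

[10] Aldroubi A, Gröchenig K. Beurling–Landau-type theorems for non-uniform sampling in shift invariant spline spaces. J Fourier Anal Appl 2000;6:93–103.

[11] Coppersmith D, Rivlin TJ. The growth of polynomials bounded at equally spaced points. SIAM J Math Anal 1992;23:970–983.

[12] Rakhmanov EA. Bounds for polynomials with a unit discrete norm. Ann of Math 2007;165:55–88.

[13] Platte RB, Trefethen LN, Kuijlaars ABJ. Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Rev 2011;53:308–318.

[14] Adcock B, Platte RB, Shadrin A. Optimal sampling rates for approximating analytic functions from pointwise samples. IMA J Numer Anal 2019;39:1360–1390.

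[15] Schoenberg IJ, Whitney A. On Pólya frequency functions III. Trans Amer Math Soc 1953;74:246–259.

[16] de Boor C. Total positivity of the spline collocation matrix. Indiana Univ Math J 1976;25:541–551.

[17] Scherer K, Shadrin AYu. New upper bound for the B-spline basis condition number II. J Approx Theory 1999;99:217–229.

[18] Schoenberg IJ. Cardinal spline interpolation. SIAM; 1973.

[19] Olshanski G. Projections of orbital measures, Gelfand–Tsetlin polytopes, and splines. J Lie Theory 2013;23:1011–1022.

[20] Karlin S, Rinott Y. Classes of orderings of measures and related correlation inequalities I. J Multivariate Anal 1980;10:467–498.

[21] ter Morsche H. On the existence and convergence of interpolating periodic spline functions of arbitrary degree. In: Spline-Funktionen. Bibliographisches Institut; 1974, p. 197–214.

[22] Janson S. Euler–Frobenius numbers and rounding. Online J Anal Comb 2013;8.

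[23] de Boor C. On bounding spline interpolation. J Approx Theory 1975;14:191–203.
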